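# The Cost of Forecasting Compute-Optimal Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much compute must be spent on small pilot runs to predict the outcome of a large training run. We study one-pass stochastic gradient descent on linear random features of Gaussian data, with no assumption on the covariance, the target or the label noise. Pilots of total cost $f$ suffice to forecast the compute-optimal loss at budget $F$, and to choose a nearly optimal model size, when $f\gg F/\log^2F$. When $f\ll F/\log^2F$, no adaptive sequence of pilots predicts that loss better than a constant guess in the worst case, and none reliably chooses the model size. For a single run with $D$ parameters and $T$ steps, the threshold is $\min\{D,T/\log^2T\}^2$. This divides the $(D,T)$-plane into 2 phases. A single square pilot attains all of these thresholds.

## 1 Introduction

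A large model is usually trained once. Its size and its expected loss are decided in advance from much cheaper runs [1, 2], in one reported case across a factor of up to $10^4$ in compute [3]. These forecasts fit a parametric curve, and experiments show that they can fail [4, 5]. It has remained unclear how much of such a forecast comes from the measurements and how much from the assumed curve. *If no functional form is assumed, how far ahead can small runs see?*

To make this precise, let $\mathscr P(D,T)$ be the expected loss of a model with $D$ parameters after $T$ steps of one-pass stochastic gradient descent (SGD). Following [1, 8], the run costs $DT$, and the compute-optimal loss is

$$
\mathscr P^\star(F)=\min\{\mathscr P(D,T):\ D\ge1,\ T\ge0,\ DT\le F\}.
$$

We look for the smallest total cost of pilot runs from which $\mathscr P^\star(F)$, and a nearly optimal pair $(D,T)$, can be found.

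**Main contributions.** We settle this question for Gaussian linear random features, the standard solvable model of neural scaling [6, 7, 8, 9]. The necessary and sufficient pilot budget has order $F/\log^2F$ (Theorem 3.2). We also determine the budget for every individual pair $(D,T)$ (Theorem 3.1).

*What a pilot can forecast.* A pilot with $n$ features and $n$ samples predicts the loss at every width for $o(n\log^2n)$ steps. At widths $o(n)$ it predicts the loss after any number of steps.

*What pilots cannot forecast.* A flat tail of tiny eigenvalues, carrying a fraction of order $1/\log^2n$ of the variance, can be hidden from every adaptive sequence of pilots of total cost $n^2/1024$. In a larger run, this tail can decide whether the target is learned at all.

**Related work.** The scaling exponents in [6, 7, 8, 9] are derived for a prescribed power-law spectrum and target. Here both are unknown and arbitrary.

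The closest result on extrapolation is [10]. It shows how accurately the bias curve of population ridge regression at large penalties determines the curve at a smaller penalty. Kong and Valiant estimate the covariance spectrum [11] and the loss of the best linear predictor [12] from fewer samples than dimensions. Their estimators see every coordinate of each sample. Our pilots are restricted in width as well as in samples, and the quantity to be predicted depends on a wider model and on the training algorithm. We know of no earlier matching upper and lower bounds for extrapolation in compute. Section A credits the techniques used in the proofs.

### 1.1 Problem Setup: Pilot Runs on Random Features

**Assumption 1 (Data and labels).** An *instance* is a nonzero positive semidefinite matrix $\Sigma\in\mathbb R^{v\times v}$ together with a unit vector $\beta\in\mathbb R^v$. The dimension $v$ is arbitrary. A sample is

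$$
x=\Sigma^{1/2}z,\qquad y=\langle\beta,z\rangle,\qquad z\sim N(0,I_v).
$$

The component of $\beta$ in $\ker\Sigma$ is label noise. After appending a zero coordinate to $x$, every centered jointly Gaussian pair with $\mathbb Ey^2=1$ and $x\not\equiv0$ has this form.

**Algorithmic set-up.** Let $W\in\mathbb R^{v\times D}$ have independent $N(0,1/D)$ entries, and put $K=\Sigma^{1/2}WW^\top\Sigma^{1/2}$. Fix $\gamma\in(0,1/2]$. Starting from $\theta_0=0$, and with a fresh sample at each step, run

$$
\theta_{t+1}=\theta_t-\frac{\gamma}{\operatorname{tr}K}\,W^\top x_t\big(\langle W^\top x_t,\theta_t\rangle-y_t\big).
$$

The normalization keeps SGD stable for every $W$. The loss is

$$
\mathscr P(D,T)=\mathbb E\big(\langle W^\top x,\theta_T\rangle-y\big)^2,
$$

averaged over $W$, the training samples and a test sample. It is unchanged when $\Sigma$ is rescaled. Since $\mathscr P(D,0)=1$, we have $\mathscr P^\star(F)\in[0,1]$.

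**Definition 1.1 (Pilots and forecasters).** A *pilot of shape $(d,r)$* draws fresh weights $w_1,\dots,w_d\sim N(0,I_v)$ and $r$ fresh samples. It returns the $r\times d$ matrix $A_{ij}=\langle x_i,w_j\rangle$ and the $r$ labels, and it costs $dr$.

A *forecaster with budget $f$* does not know the instance. It requests pilots one at a time, with total cost at most $f$, and then gives an answer. It may be randomized, and each shape may depend on earlier results.

Anything logged while training on a pilot's features is a function of that pilot, whichever optimizer is used. We charge for feature evaluations and not for the forecaster's own arithmetic, so the results are information-theoretic.

**Main goal.** With the infimum over forecasters of budget $f$ and the supremum over instances, we study

$$
\begin{aligned}
\mathcal E(f;D,T)&=\inf\sup\mathbb E\,|\widehat P-\mathscr P(D,T)|,\\
\mathcal E^\star(f;F)&=\inf\sup\mathbb E\,|\widehat P-\mathscr P^\star(F)|,\\
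\mathcal R(f;F)&=\inf\sup\big\{\mathbb E\,\mathscr P(\widehat D,\widehat T)-\mathscr P^\star(F)\big\},
\qquad\widehat D\widehat T\le F.
\end{aligned}
$$

**Notation.** Positive constants $c,C$ depend only on $\gamma$ and may change between lines. Error terms are uniform over instances. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

## 2 Loss Curves of SGD at an Unseen Scale

Put $H=K/\operatorname{tr}K$ and $q(h)=1-2\gamma h+2\gamma^2h^2$. Conditionally on $W$, the expected loss $P=P_{H,\beta}$ solves a Volterra equation [15, 8]:

$$
P(t)=\mathcal F(t)+\sum_{s=1}^t\mathcal K(s)P(t-s), \tag{1}
$$

$$
\mathcal F(t)=\langle\beta,q(H)^t\beta\rangle,\qquad
\mathcal K(s)=\gamma^2\operatorname{tr}\big(H^2q(H)^{s-1}\big).
$$

We control its solution through two transforms,

$$
m_{H,\beta}(t)=\langle\beta,(I+tH)^{-1}\beta\rangle,\qquad
g_H(t)=\operatorname{tr}\big(H(I+tH)^{-1}\big).
$$

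We use the same notation for any positive semidefinite matrix. When the trace is one, each transform has the form $\int(1+t\lambda)^{-1}\mu(d\lambda)$ for a probability measure $\mu$. Either transform $\phi$ satisfies

$$
\phi(t)/b\le\phi(bt)\le\phi(t)\qquad(b\ge1). \tag{2}
$$

**Proposition 2.1 (The transforms control the loss).** Let $H,H'\succeq0$ have trace one, let $\beta,\beta',e$ be unit vectors, and let $T\ge1$.

1. $P_{H,\beta}(T)\le\min\{2,\ C_1m_{H,\beta}(T)\}$, where $C_1=8+4/\gamma$.
2. $\sqrt{P_{H,\beta}(T)}\ge|\langle e,\beta\rangle|-\sqrt{2(1-m_{H,e}(T))}$.
3. For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,\gamma)>0$ such that

$$
\sup_{0\le t\le T}\big(|m_{H,\beta}-m_{H',\beta'}|+|g_H-g_{H'}|\big)(t)\le\eta
\quad\Longrightarrow\quad
|P_{H,\beta}(T)-P_{H',\beta'}(T)|\le\varepsilon.
$$

**Deterministic equivalent.** Finite width acts on the transforms as a change of time. Let $a=a(t)\in(0,1]$ be the unique solution of

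$$
a+\frac{at}{D}\,g_\Sigma(at)=1. \tag{3}
$$

**Proposition 2.2.** If $\operatorname{tr}\Sigma=1$, then

$$
\mathbb E\sup_{0\le t\le T}\Big(|m_{H,\beta}(t)-m_{\Sigma,\beta}(at)|+|g_H(t)-a\,g_\Sigma(at)|\Big)
\le C(1+T/D)D^{-1/4}.
$$

Sections B and C contain the proofs.

### 2.1 Forecasting from a square pilot

A pilot undergoes the time change (3) twice, once for its features and once for its samples. Both changes can be undone from the data. This recovers $m_{\Sigma,\beta}$ and $g_\Sigma$ on $[0,n/4]$ with polynomially small error, and analytic continuation extends the range to $o(n\log^2n)$.

**Theorem 2.3 (Square pilots).** For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, one pilot of shape $(n,n)$ gives estimates $\widehat{\mathscr P}(D,T)$ with the following properties on every instance.

1. $\mathbb E|\widehat{\mathscr P}(D,T)-\mathscr P(D,T)|\le\varepsilon$ whenever $D\le\delta n$ or $T\le\delta n\log^2n$.
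2. $\mathbb E\max_{DT\le\delta^2n^2\log^2n}|\widehat{\mathscr P}(D,T)-\mathscr P(D,T)|\le\varepsilon$.

See Section D for the proof.

### 2.2 Spectra that pilots cannot tell apart

Let $k=\lceil7\log_2n\rceil$. Fix $J\in[n,k^2n]$ and $\lambda_1,\lambda_2\in[0,1]$. A covariance has *type 0* if it is

$$
\operatorname{diag}(\lambda_1,\lambda_2)\oplus I_n\oplus\Lambda,
$$

where $\Lambda$ is diagonal with entries in $[0,1]$, rank at most $40J$ and trace at most $40n$. It has *type 1* if it is such a matrix plus a *flat tail*: a further block $n^{-4}I_M$ with trace in $[J/(2k^2),\,2J/k^2]$. The order of the coordinates after the first two is immaterial.

**Theorem 2.4 (A hidden tail).** Let $\beta$ be a unit vector in the span of $e_1,e_2$. There are random covariances $\Sigma_0,\Sigma_1$ such that, as $n\to\infty$:

1. $\Sigma_i$ has type $i$ with probability $1-o(1)$.
2. For every forecaster with budget $f\le n^2/1024$, the laws of its answers on $(\Sigma_0,\beta)$ and $(\Sigma_1,\beta)$ are at total variation distance $o(1)$.

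The error terms depend only on $n$.

See Section E for the proof.

## 3 The 2 Phases

For $T\ge2$, define

$$
n_*(D,T)=\min\{D,\ T/\log^2T\}.
$$

**Theorem 3.1 (Cost of forecasting one run).** There is $c>0$ such that, along any sequence of triples $(f,D,T)$ with $n_*\to\infty$:

1. If $f/n_*^2\to\infty$, then $\mathcal E(f;D,T)\to0$.
2. If $f\le c\,n_*^2$, then $\liminf\mathcal E(f;D,T)\ge c$.

**Table 1: Forecasting cost across the phases.** Here $B_0$ is a large constant. See Section F for proofs.

| Phase | Region | Pilot cost | Run cost divided by pilot cost | Obstruction |
|---|---|---|---|---|
| I | $D\le T/\log^2T$ | $D^2$ | $T/D$ | capacity |
| IIa | $T/\log^2T<D\le T/B_0$ | $T^2/\log^4T$ | $(D/T)\log^4T$ | capacity |
| IIb | $D>T/B_0$ | $T^2/\log^4T$ | $(D/T)\log^4T$ | SGD noise |

**Phase I. Narrow models.** The optimal pilot is as wide as the model, up to a constant factor, but it uses only order $D$ samples. These determine the covariance of the features, and hence the loss at any time. With a smaller budget, a hidden tail could be contaminating every feature and masking the target.

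**Phase IIa. Wide models, hidden capacity.** The pilot can now be both narrower and shorter than the run. The obstruction is the same as in Phase I, with a heavier tail.

**Phase IIb. Wide models, hidden SGD noise.** Here the lower bound uses the kernel $\mathcal K$. Gradient noise accumulates slowly in directions of very small variance, so a hidden tail changes the loss by a constant. When parameters and data grow in proportion, as in [2], forecasting saves a factor of order $\log^4T$.

### 3.1 Forecasting the Compute-optimal Curve

Along $DT=F$, the cost $n_*^2$ is largest at the boundary between Phases I and II. The next theorem shows that this worst case persists after minimizing over $(D,T)$, and that searching over model sizes costs nothing further.

**Theorem 3.2 (Cost of forecasting the frontier).** Let $F\to\infty$.

1. If $f\log^2F/F\to\infty$, then $\mathcal E^\star(f;F)\to0$ and $\mathcal R(f;F)\to0$.
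2. If $f\log^2F/F\to0$, then $\mathcal E^\star(f;F)\to1/2$ and $\liminf\mathcal R(f;F)\ge c$.

The constant answer $1/2$ already has error at most $1/2$. Below the threshold, pilots therefore give no improvement in the worst case.

**Other observations.** The upper bounds use a single pilot, while the lower bounds allow any adaptive collection. Sweeping over sizes therefore cannot improve the order of the cost. Forecasts beyond the threshold remain possible under further assumptions, such as an exact power law. The theorems show that some further assumption is necessary.

**Conclusion.** For SGD on Gaussian linear random features, pilots of cost $f$ determine the compute-optimal curve up to budgets $o(f\log^2f)$, and fail at budgets $\omega(f\log^2f)$. These results concern additive error and independent pilots. Relative error, pilots that share data, and forecasters that see only loss values are left open.

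---

# Supplementary Material

**Outline of the paper.** Section A discusses the sources of our techniques. Sections B and C prove Propositions 2.1 and 2.2. Section D constructs the forecaster, and Section E constructs the hidden tail. Section F deduces Theorems 3.1 and 3.2.

We repeatedly use the following bound [24]. For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie in

$$
\big[\sqrt N-\sqrt p-u,\ \sqrt N+\sqrt p+u\big]
\quad\text{with probability at least }1-2e^{-u^2/2}. \tag{4}
$$

## A Additional Related Work

**Volterra equations and deterministic equivalents.** The Volterra description of SGD is due to [15]. Equation (1) is the discrete form in [8], with batch size one and a general covariance. Equation (3) goes back to Marchenko and Pastur and to [16]; dimension-free versions appear in [17, 18]. We prove the elementary version that we need. Reading the time change off the empirical Gram matrix is the idea behind the risk estimators of [19, 20].

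**Extrapolation.** Harmonic measure is the classical tool for quantifying analytic continuation [23], and [10] uses a harmonic-function argument for ridge bias curves. We need a relative error bound with an absolute constant, because (3) is ill-conditioned when $D$ is close to the rank of $\Sigma$. A logarithmic prediction horizon also occurs for the number of unseen species [14].

**Lower bounds.** Priors with matching moments are a standard device in functional estimation [21]. Lower bounds for spectral moments from a single bilinear sketch appear in [13]. The second-moment formula for the spiked Wishart model is used in [22]. We combine it with a contraction estimate that charges each pilot in proportion to $dr$, which lets us treat adaptive collections of pilots of any shape.

## B Analysis of the Volterra Equation

### B.1 Derivation

Let $\Delta_t=\Sigma^{1/2}W\theta_t-\beta$. The test loss is $\|\Delta_t\|^2$, and

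$$
\Delta_{t+1}=\Delta_t-\gamma Hz_t\langle z_t,\Delta_t\rangle.
$$

Condition on $W$ and work in an eigenbasis of $H$, with eigenvalues $h_j$. Since $\mathbb E[z_j^2\langle z,\Delta\rangle^2]=\|\Delta\|^2+2\Delta_j^2$,

$$
\mathbb E\Delta_{t+1,j}^2=q(h_j)\,\mathbb E\Delta_{t,j}^2+\gamma^2h_j^2P(t).
$$

Iterating and summing over $j$ gives (1).

For $h\in[0,1]$ we have $\max\{1/2,1-h\}\le q(h)\le1-\gamma h$. Thus $\mathcal F$ is nonincreasing with $\mathcal F(0)=1$, and

$$
S(t):=\sum_{s=1}^t\mathcal K(s)
=\sum_j\frac{\gamma h_j\,(1-q(h_j)^t)}{2(1-\gamma h_j)}\le\frac12. \tag{5}
$$

Moreover $s\mathcal K(s)\le\gamma$, because $su(1-u)^{s-1}\le1$ for $u\in[0,1]$.

### B.2 Proof of Proposition 2.1

*Part 1.* Equations (1) and (5) give $P\le2$. Put $U=\sum_{t=0}^T\mathcal F(t)$. Summing (1) gives $\sum_{t=0}^TP(t)\le2U$. For $t\le T$,

$$
\begin{aligned}
tP(t)&=t\mathcal F(t)+\sum_s s\mathcal K(s)P(t-s)+\sum_s\mathcal K(s)(t-s)P(t-s)\\
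&\le U+2\gamma U+\tfrac12\max_{u\le T}uP(u).
\end{aligned}
$$

Hence $TP(T)\le4U$. The claim follows from

$$
\frac1T\sum_{t=0}^Tq(h)^t\le\min\Big\{2,\frac1{\gamma Th}\Big\}\le\frac{2+1/\gamma}{1+Th}.
$$

*Part 2.* Since $P\ge\mathcal F$,

$$
\sqrt{P(T)}\ge\|q(H)^{T/2}\beta\|\ge|\langle e,\beta\rangle|-\|(I-q(H)^{T/2})e\|.
$$

Now use $(1-q(h)^{T/2})^2\le1-q(h)^T\le\min\{1,Th\}\le2Th/(1+Th)$.

*Part 3.* Extend $P$ and $\mathcal F$ by zero to negative integers, and put $\nabla P(t)=P(t)-P(t-1)$. Then $\nabla P=\nabla\mathcal F+\mathcal K*\nabla P$ and $\sum_t|\nabla\mathcal F(t)|\le2$. Therefore $\sum_{t\le T}|\nabla P(t)|\le4$. Summation by parts gives

$$
P-P'=(\mathcal F-\mathcal F')+(S-S')*\nabla P+\mathcal K'*(P-P'),
$$

where primes refer to $(H',\beta')$. Consequently

$$
\max_{t\le T}|P-P'|\le2\max_{t\le T}|\mathcal F-\mathcal F'|+8\max_{t\le T}|S-S'|. \tag{6}
$$

Suppose that the transforms of two probability measures differ by at most $\eta$ on $[0,t]$. Push the measures forward to $[0,1]$ by $u=(1+th)^{-1}$. Their integrals of

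$$
\frac{u}{u+b(1-u)}=\sum_{j\ge0}(1-b)^ju(1-u)^j,\qquad0<b\le1,
$$

then differ by at most $\eta$. These functions are continuous on $[0,1]$, and their integrals determine all moments of a probability measure. By weak compactness, the Wasserstein distance between the two pushforwards tends to zero with $\eta$, uniformly in the measures and in $t$.

For integers $t\ge1$, the functions $q(h)^t$ and $q(h)^t/(1-\gamma h)$ are $C$-Lipschitz in $u$. Indeed, their $u$-derivatives are bounded by $C(1+th)^2e^{-\gamma th}$. The function $1/(1-\gamma h)$ is $C$-Lipschitz in $(1+h)^{-1}$.

Apply these observations to $\sum_j\beta_j^2\delta_{h_j}$ for $\mathcal F$, and to $\sum_jh_j\delta_{h_j}$ for $S$. The right side of (6) tends to zero with $\eta$, uniformly in $T$. ∎

## C Resolvent Estimates

**Lemma C.1.** Let $\operatorname{tr}\Sigma\le2$, and write $m=m_{\Sigma,\beta}$ and $g=g_\Sigma$. Let $Z\in\mathbb R^{N\times v}$ be standard Gaussian, and put

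$$
K=\frac{\Sigma^{1/2}Z^\top Z\Sigma^{1/2}}N,\qquad
R=\Big(I+\frac tNZ\Sigma Z^\top\Big)^{-1}.
$$

Let $a=a(t)$ solve (3) with $D=N$, and let $\rho=1+t_0/N$. Each of

$$
|m_{K,\beta}(t)-m(at)|,\qquad
|g_K(t)-a\,g(at)|,\qquad
\big|N^{-1}\langle Z\beta,RZ\beta\rangle-a\,m(at)\big|
$$

has a supremum over $0\le t\le t_0$ whose expectation is at most $C\rho N^{-1/4}$.

*Proof.* Take $\Sigma=\operatorname{diag}(\lambda_j)$, let $z_j$ be the columns of $Z$, and fix $t\le t_0$. Write $R_j$ and $R_{ij}$ for $R$ with the indicated eigenvalues set to zero. Put

$$
a_j=\frac{z_j^\top R_jz_j}N,\qquad
M=\frac{Z^\top RZ}N,\qquad
Q=(I+tK)^{-1}=I-t\Sigma^{1/2}M\Sigma^{1/2}.
$$

The three random quantities in the statement are $\beta^\top Q\beta$, $\sum_j\lambda_jM_{jj}$ and $\beta^\top M\beta$.

*Diagonal entries.* The Sherman–Morrison formula gives

$$
M_{jj}=\frac{a_j}{1+t\lambda_ja_j},\qquad Q_{jj}=\frac1{1+t\lambda_ja_j}.
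$$

Deleting a row of $Z$ changes $\operatorname{tr}Q$ by at most one, and $\operatorname{tr}R=\operatorname{tr}Q+N-v$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}R)\le N$. Also $|\operatorname{tr}R-\operatorname{tr}R_j|\le1$, and $R_j$ is a contraction independent of $z_j$. Hence

$$
\|a_j-\bar a\|_2\le CN^{-1/2},\qquad\bar a=\mathbb E\operatorname{tr}R/N.
$$

Taking expectations in $1-\operatorname{tr}R/N=(t/N)\sum_j\lambda_jM_{jj}$ shows that $\bar a$ solves (3) up to an error $C\rho N^{-1/2}$. The left side of (3) has slope at least one in $a$. Thus $\|a_j-a\|_2\le C\rho N^{-1/2}$. Since $a\ge1/(2\rho)$,

$$
\Big\|M_{jj}-\frac a{1+at\lambda_j}\Big\|_2+\Big\|Q_{jj}-\frac1{1+at\lambda_j}\Big\|_2\le C\rho^2N^{-1/2}.
$$

*Off-diagonal entries.* Put $\xi_{ij}=z_i^\top R_{ij}z_j/N$, so that $\mathbb E\xi_{ij}^2\le1/N$. Two applications of Sherman–Morrison, together with $R_{ij}\succeq R_j$, give

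$$
|M_{ij}|\le\frac{|\xi_{ij}|}{(1+t\lambda_ia_i)(1+t\lambda_ja_j)}.
$$

In particular $\|M_{ij}\|_2\le N^{-1/2}$. If $a_i,a_j\ge a/2$, then $|Q_{ij}|=t\sqrt{\lambda_i\lambda_j}\,|M_{ij}|\le|\xi_{ij}|/(2a)$. The complementary event has probability at most $C\rho^4/N$, and always $|Q_{ij}|\le1$. Hence $\|Q_{ij}\|_2\le C\rho^2N^{-1/2}$.

Changing the sign of a column of $Z$ leaves $R$ unchanged. Off-diagonal entries belonging to different unordered pairs are therefore orthogonal in $L^2$. Since $\|\beta\|=1$, all three errors have $L^2$ norm at most $C\rho^2N^{-1/2}$ at each fixed $t$.

*Uniformity in $t$.* By (3), $a$ is nonincreasing and $at$ is nondecreasing in $t$. Thus the three random functions and their deterministic counterparts are all nonincreasing. Put $\epsilon=\rho N^{-1/4}$; the claim is trivial if $\epsilon\ge1$. Otherwise choose $O(1/\epsilon)$ grid points between which the deterministic functions vary by at most $\epsilon$. Monotonicity bounds the expected supremum by $\epsilon+O(1/\epsilon)\cdot C\epsilon^2$. ∎

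*Proof of Proposition 2.2.* Apply the lemma with $N=D$ and $Z=\sqrt D\,W^\top$. The trace $\tau=\operatorname{tr}K$ has mean one and variance at most $2/D$. Since $m_{H,\beta}(t)=m_{K,\beta}(t/\tau)$ and $g_H(t)=g_K(t/\tau)/\tau$, inequality (2) shows that the normalization adds $O(D^{-1/2})$ to the expected error. ∎

## D The Forecaster

We prove Theorem 2.3 with error $C\varepsilon$, which suffices. Let $\eta$ be given by Proposition 2.1(3). We choose $\delta$ small in terms of $\varepsilon$ and $\eta$, and then take $n$ large. All estimates lie in $[0,2]$, and for $T=0$ the estimate is $1$. The construction is invariant under rescaling, so we may assume $\operatorname{tr}\Sigma=1$. Write $m=m_{\Sigma,\beta}$ and $g=g_\Sigma$.

### D.1 Undoing the two time changes

From the pilot $(A,y)$, form $G=AA^\top/\operatorname{tr}(AA^\top)$. For $0\le t\le n$, put

$$
\hat g(t)=g_G(t),\qquad
\hat m(t)=\frac{y^\top(I+tG)^{-1}y}{n},\qquad
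\hat a(t)=1-\frac tn\hat g(t).
$$

By Jensen's inequality, $\hat a=\operatorname{tr}(I+tG)^{-1}/n\ge1/2$. Write $\approx$ for equality up to $O_{\mathbb P}(n^{-1/4})$, uniformly in $t\le n$. We claim that

$$
\hat g(t)\approx\hat a^2g(\hat a^2t),\qquad
\hat m(t)\approx\hat a\,m(\hat a^2t). \tag{7}
$$

To see this, write $A=Z\Sigma^{1/2}V^\top$ and $y=Z\beta$, with $Z,V$ independent standard Gaussian matrices. Put $K=\Sigma^{1/2}V^\top V\Sigma^{1/2}/n$. Then $AA^\top/n^2=ZKZ^\top/n$. Both this matrix and $K$ have trace $1+O_{\mathbb P}(n^{-1/2})$, so by (2) the normalization of $G$ is negligible.

Lemma C.1, applied conditionally on $V$ with covariance $K$, gives

$$
\hat g(t)\approx a_1g_K(a_1t),\qquad
\hat m(t)\approx a_1m_{K,\beta}(a_1t),\qquad
a_1=1-\frac{a_1t}ng_K(a_1t)\approx\hat a.
$$

Apply the lemma again, now to $V$. Its uniform bound holds at the random point $t_1=a_1t$, so

$$
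g_K(t_1)\approx a_2g(a_2t_1),\qquad
m_{K,\beta}(t_1)\approx m(a_2t_1),\qquad
a_2=1-\frac{a_2t_1}ng(a_2t_1)\approx a_1.
$$

Together with (2), these relations prove (7).

The forecaster selects a trace-one instance $(\Sigma',\beta')$ whose transforms $m',g'$ satisfy both relations in (7) to within $n^{-1/5}$ on $[0,n]$. It takes the first such instance in a fixed countable dense family, and an arbitrary instance if there is none.

With probability $1-o(1)$, the true instance satisfies the relations with half this tolerance, so the selection succeeds. The continuous function $\hat a(t)^2t$ takes every value in $[0,n/4]$. On this event,

$$
|m-m'|\le n^{-1/6}\quad\text{and}\quad|g-g'|\le n^{-1/6}\qquad\text{on }[0,n/4]. \tag{8}
$$

### D.2 Analytic continuation with relative error

**Lemma D.1.** Let $\phi_1,\phi_2$ have the form $\int(1+t\lambda)^{-1}\mu(d\lambda)$ for probability measures on $[0,\infty)$. Suppose $|\phi_1-\phi_2|\le\epsilon\le1$ on $(0,s_0]$. Then, for every $s>0$,

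$$
|\phi_1(s)-\phi_2(s)|\le8\epsilon^{\omega/4}\max\{\phi_1(s),\phi_2(s),\sqrt\epsilon\},
\qquad
\omega=\frac2\pi\arcsin\sqrt{\min\{1,s_0/s\}}.
$$

*Proof.* We may assume $s>s_0$. Denote the maximum by $b^2$. Each $\phi_i$ maps $\mathbb C\setminus(-\infty,0]$ analytically into itself, so its principal square root has positive real part. Define

$$
\Psi=\frac b{b+\sqrt{\phi_1}}-\frac b{b+\sqrt{\phi_2}}.
$$

Both fractions lie in the disc with diameter $[0,1]$, so $|\Psi|\le1$. On $(0,s_0]$ we have $|\Psi|\le\sqrt\epsilon/b\le\epsilon^{1/4}$.

The map $t\mapsto\sqrt{t/s_0-1}$ takes $\mathbb C\setminus(-\infty,s_0]$ onto the right half-plane. It takes the two sides of $(0,s_0]$ onto the segment $(-i,i)$, whose harmonic measure from the image of $s$ is $\omega$. Bounding the subharmonic function $\log|\Psi|$ by its Poisson integral gives $|\Psi(s)|\le\epsilon^{\omega/4}$. Finally, $|\phi_1(s)-\phi_2(s)|\le8b^2|\Psi(s)|$. ∎

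Apply the lemma to (8) and use $e^{-cu}\le C/u^2$. For every $s>0$,

$$
|m(s)-m'(s)|\le e(s),\qquad
|g(s)-g'(s)|\le e(s)\max\{g(s),g'(s),n^{-1/12}\}, \tag{9}
$$

where

$$
e(s)=C\Big(n^{-c}+\frac{s}{n\log^2n}\Big).
$$

### D.3 Wide models

Suppose $D>\delta n$ and $T\le\delta n\log^2n$. The forecaster outputs the loss $\mathscr P'(D,T)$ of the selected instance. Assume (8), fix $t\le T$, and let $a,a'$ solve (3) for the two instances. Since $t/D\le\log^2n$, both are at least $1/(1+\log^2n)$.

By symmetry assume $a\le a'$, and put $s=at$. The function $s\mapsto sg'(s)$ is increasing, so (3) shows that $sg(s)/D$ and $sg'(s)/D$ are at most one. Also $sn^{-1/12}/D\le1$ for large $n$. Subtracting the two fixed-point equations and using (9),

$$
0\le a'-a\le\frac sD\big(g(s)-g'(s)\big)\le e(at).
$$

The second term of $e(at)$ is proportional to $a$, so dividing by $a$ gives

$$
\frac{a'-a}{a}\le Cn^{-c}(1+\log^2n)+\frac{Ct}{n\log^2n}\le C\delta+o(1).
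$$

By (2) and (9),

$$
|m(at)-m'(a't)|+|a\,g(at)-a'g'(a't)|\le C\delta+o(1)\le\eta/3.
$$

Proposition 2.2 puts the random width-$D$ transforms of each instance within $\eta/3$ of these deterministic functions, with probability $1-o(1)$. Proposition 2.1 now yields

$$
|\mathscr P(D,T)-\mathscr P'(D,T)|\le\varepsilon+o(1).
$$

On the event (8), this holds simultaneously for all the wide pairs under consideration.

### D.4 Narrow models

Suppose $D\le\delta n$. Divide the pilot's features into $b=\lfloor n/D\rfloor$ disjoint blocks of size $D$. Given the weights, the features of one block and the label form a Gaussian vector with some covariance $\Gamma$, of which we observe $n$ independent copies.

Let $\widehat\Gamma$ be their empirical covariance, multiplied by a scalar so that the label has variance one. For each block, the forecaster computes the expected SGD loss for Gaussian features and label with covariance $\widehat\Gamma$. It outputs the average over blocks.

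There are at most $n^2$ blocks over all values of $D$. By (4), with probability $1-o(1)$ all of them satisfy

$$
(1-C\sqrt\delta)\,\Gamma\preceq\widehat\Gamma\preceq(1+C\sqrt\delta)\,\Gamma.
$$

Let $\ell_j$ be the eigenvalues of the feature part of $\Gamma$, and put $\tau=\sum_j\ell_j$. The transforms of the block are

$$
m_{H,\beta}(t)=\min_\theta\Big\{(\theta,-1)^\top\Gamma(\theta,-1)+\frac\tau t\|\theta\|^2\Big\},\qquad
g_H(t)=\sum_j\frac{\ell_j}{\tau+t\ell_j}.
$$

Replacing $\Gamma$ by $\widehat\Gamma$ changes each by a factor $1+O(\sqrt\delta)$, for every $t$. By Proposition 2.1(3), every computed block loss is within $\varepsilon$ of the true block loss, for every $T$.

The true block losses are independent, lie in $[0,2]$, and have mean $\mathscr P(D,T)$. Their average has expected error at most $b^{-1/2}\le\varepsilon$. Together with Section D.3, this proves part 1 of Theorem 2.3.

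For part 2, every admissible pair with $D>\delta n$ is covered by Section D.3. At most $n^4$ narrow pairs with $T\ge1$ remain.

*Case $D\le n/\log^2n$.* Hoeffding's inequality bounds the probability that the average of the true block losses has error above $\varepsilon$ by $2e^{-\varepsilon^2b/2}\le n^{-5}$.

*Case $n/\log^2n<D\le\delta n$.* Here $T/D\le\log^6n$. Call a block good if its transforms are within $\eta/2$ of their deterministic equivalents on $[0,T]$. By Proposition 2.2, each block is good with probability at least $1-n^{-1/5}$. Any two good blocks have losses within $\varepsilon$ of each other, so a good block has loss within $2\varepsilon$ of $\mathscr P(D,T)$.

Choose $\delta$ so that $\varepsilon b\ge50$. The probability that at least $\varepsilon b$ blocks are bad is then at most $2^bn^{-\varepsilon b/5}\le n^{-5}$. Outside this event, the average has error at most $4\varepsilon$.

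A union bound completes the proof of Theorem 2.3. ∎

## E Construction of the Hidden Tail

Throughout this section $n$ is large, $k=\lceil7\log_2n\rceil$ and $\alpha=n^{-4}$.

### E.1 Matching moments

**Lemma E.1.** There is a signed measure $\nu$ on $[0,1]$ such that

$$
\int(1+k^2\ell)\,d|\nu|(\ell)\le32,\qquad
\int\ell^j\,d\nu(\ell)=\frac{\alpha^j}{k^2\alpha}\quad(1\le j\le k).
$$

*Proof.* We use Markov's inequality for polynomials on $[0,1]$, namely $\|p'\|_\infty\le2(\deg p)^2\|p\|_\infty$. The formula

$$
\Phi(\sin^2u)=\frac{\sin^2(ku)}{k^2\sin^2u}
$$

defines a polynomial of degree $k-1$ with $\Phi(0)=1$ and $0\le\Phi(\ell)\le\min\{1,1/(k^2\ell)\}$. Markov's inequality gives $\Phi(\alpha)\ge1/2$.

Let $p$ have degree at most $k$, with $p(0)=0$ and $|p(\ell)|\le1+k^2\ell$ on $[0,1]$. Then $|p\Phi|\le2$, so $|(p\Phi)'|\le16k^2$. It follows that $|p(\alpha)|/(k^2\alpha)\le32$.

Thus $p\mapsto p(\alpha)/(k^2\alpha)$ has norm at most $32$ on these polynomials, for the norm $\sup|p(\ell)|/(1+k^2\ell)$. The Hahn–Banach and Riesz representation theorems give $\nu$. ∎

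Put $N=n^6$. Complete the measures

$$
\frac JN\,\nu_+\qquad\text{and}\qquad\frac JN\Big(\nu_-+\frac{\delta_\alpha}{k^2\alpha}\Big)
$$

to probability measures $\pi_0$ and $\pi_1$ by adding mass at zero. Their first $k$ moments agree. Define

$$
\Sigma_i=\operatorname{diag}(\lambda_1,\lambda_2)\oplus I_n\oplus\operatorname{diag}(\ell_1,\dots,\ell_N),
\qquad\ell_j\overset{\text{iid}}{\sim}\pi_i.
$$

The draws from $\nu_\pm$ have expected number at most $32J$ and expected sum at most $32J/k^2\le32n$. Under $\pi_1$, the draws from the added atom at $\alpha$ have expected number $J/(k^2\alpha)$. Each of these three quantities has variance at most its mean. Chebyshev's inequality proves part 1 of Theorem 2.4.

### E.2 One eigenvalue and one pilot

For $\vartheta\in[-1,0]$, consider the feature matrix $A$ of a pilot with covariance

$$
\operatorname{diag}(1+\vartheta,1,\dots,1)\in\mathbb R^{n\times n}. \tag{10}
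$$

Let $L_\vartheta(A)$ be its likelihood ratio against $\vartheta=0$. Expectations and norms in Sections E.2 and E.3 are taken under $\vartheta=0$.

**Lemma E.2.** If $dr\le n^2/1024$, there is a function $\widetilde L_\vartheta(A)$, polynomial in $\vartheta$, such that

$$
\|L_\vartheta-\widetilde L_\vartheta\|_1\le4^{-k}+e^{-cn}\qquad(\vartheta\in[-1,0]), \tag{11}
$$

$$
\mathbb E|\widetilde L_\vartheta|^2\le\exp(600\,dr/n^2)\qquad(\vartheta\in\mathbb C,\ |\vartheta|\le2). \tag{12}
$$

*Proof.* Transposition exchanges the roles of $d$ and $r$, so assume $r\le d$. Then $r\le n/32$. By rotation invariance, $A$ has the law of $XV^\top$. Here $V\in\mathbb R^{d\times n}$ is standard Gaussian and independent of $X$. Given a uniform unit vector $u\in\mathbb R^n$, the $r$ rows of $X$ are independent $N(0,I+\vartheta uu^\top)$ vectors.

*Step 1: the likelihood ratio of $X$.* For $|\vartheta|<1$, this ratio is

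$$
\mathcal L_\vartheta(X)=\mathbb E_u\,(1+\vartheta)^{-r/2}\exp\Big(\frac{\vartheta\|Xu\|^2}{2(1+\vartheta)}\Big).
$$

The generating function of the Laguerre polynomials gives an $L^2$ expansion $\mathcal L_\vartheta=1+\sum_{j\ge1}\vartheta^j\psi_j$. A Gaussian integral gives

$$
\mathbb E[\mathcal L_\vartheta\mathcal L_{\vartheta'}]
=\mathbb E_{u,u'}\big(1-\vartheta\vartheta'\langle u,u'\rangle^2\big)^{-r/2},
$$

with $u'$ an independent copy of $u$. Comparing coefficients shows that the $\psi_j$ are centered and orthogonal. In terms of rising factorials,

$$
\|\psi_j\|_2^2=\frac{(r/2)_j\,(1/2)_j}{j!\,(n/2)_j}
\le b_j:=\prod_{i=0}^{j-1}\frac{r+2i}{n+2i}.
$$

For $j\le k+1$ we have $b_j\le(r/n)16^{-(j-1)}$. The identity

$$
(n-r-2)b_j=(n+2j-2)b_j-(n+2j)b_{j+1}
$$

telescopes, and gives $\sum_{j>k}b_j\le2b_{k+1}\le16^{-k}$.

The expansion therefore converges in $L^2$ uniformly on $|\vartheta|\le1$. By weak continuity of the law of $X$, it is also the likelihood ratio at $\vartheta=-1$. The truncation $\psi=\sum_{j=1}^k\vartheta^j\psi_j$ satisfies

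$$
\|\psi\|_2^2\le6r/n\qquad(|\vartheta|\le2). \tag{13}
$$

*Step 2: passing from $X$ to $A$.* Let $\chi(X)$ be zero when $\sigma_{\min}(X)\le\sqrt n/4$, one when $\sigma_{\min}(X)\ge\sqrt n/2$, and linear in $\sigma_{\min}(X)$ in between. It is $4/\sqrt n$-Lipschitz, and (4) gives $\|1-\chi\|_2\le e^{-cn}$.

For a bounded function $\phi$, put $\Psi(X)=\mathbb E[\phi(A)\mid X]$. Given $X$, the $d$ columns of $A$ are independent $N(0,\Gamma)$ vectors, where $\Gamma=XX^\top$. The Fisher information in a direction $Y$ with $\|Y\|_F=1$ is

$$
\frac d2\big\|\Gamma^{-1/2}(YX^\top+XY^\top)\Gamma^{-1/2}\big\|_F^2\le\frac{2d}{\sigma_{\min}(X)^2}.
$$

By Cauchy–Schwarz, $\|\nabla\Psi\|^2\le(32d/n)\,\mathbb E[\phi^2\mid X]$ wherever $\chi>0$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}(\chi\Psi)
\le2\mathbb E\big[\chi^2\|\nabla\Psi\|^2+\Psi^2\|\nabla\chi\|^2\big]
\le\frac{96d}n\,\mathbb E\phi^2.
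$$

Since $\psi$ is centered, $\mathbb E[\chi\psi\,\phi(A)]=\operatorname{Cov}(\psi,\chi\Psi)$. Duality, applied to the real and imaginary parts of $\psi$, and (13) yield

$$
\big\|\mathbb E[\chi\psi\mid A]\big\|_2^2\le\frac{96d}n\|\psi\|_2^2\le\frac{576\,dr}{n^2}.
$$

*Step 3: conclusion.* Set $\widetilde L_\vartheta=1+\mathbb E[\chi\psi\mid A]$. We have $L_\vartheta=\mathbb E[\mathcal L_\vartheta\mid A]$ and $\mathbb E|(1-\chi)\psi|\le e^{-cn}$. The tail bound of Step 1 now gives (11). Moreover,

$$
\mathbb E|\widetilde L_\vartheta|^2\le1+2e^{-cn}+576\,dr/n^2,
$$

which gives (12) because $dr\ge1$. ∎

### E.3 Adaptive pilots and many eigenvalues

First consider a forecaster that sees only feature matrices with covariance (10). It requests at most $f\le n^2/1024$ pilots. The likelihood ratio of its transcript is $\prod_pL_\vartheta^{(p)}$, where factors after it stops are set to one.

Each shape is determined by the past and by the forecaster's own randomness. By (12), the products of the factors $|\widetilde L_\vartheta^{(p)}|^2e^{-600d_pr_p/n^2}$ form a supermartingale. Hence every initial partial product satisfies

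$$
\mathbb E\Big|\prod_p\widetilde L_\vartheta^{(p)}\Big|^2\le e^{600f/n^2}\le2
\qquad(|\vartheta|\le2). \tag{14}
$$

Next, telescope:

$$
\prod_pL^{(p)}-\prod_p\widetilde L^{(p)}
=\sum_p\Big(\prod_{i<p}\widetilde L^{(i)}\Big)\big(L^{(p)}-\widetilde L^{(p)}\big)\Big(\prod_{i>p}L^{(i)}\Big).
$$

For $\vartheta\in[-1,0]$, the last product is nonnegative with conditional mean one. By (11) and (14), the difference has $L^1$ norm at most $2n^2(4^{-k}+e^{-cn})$.

By Cauchy's estimate and (14), the coefficient of $\vartheta^j$ in $\prod_p\widetilde L_\vartheta^{(p)}$ has $L^2$ norm at most $2^{1-j}$. Now average over $\vartheta=\ell-1$, with $\ell\sim\pi_0$ or $\ell\sim\pi_1$. The terms of degree at most $k$ agree. The two transcript laws are therefore at total variation distance at most

$$
\Delta=4\cdot2^{-k}+4n^2(4^{-k}+e^{-cn}).
$$

Finally, pass from $\Sigma_0$ to $\Sigma_1$ by changing the law of one $\ell_j$ at a time. At each step, condition on all the other eigenvalues. Every pilot matrix is then a sum of two independent parts. The first comes from $\ell_j$ and $n-1$ of the unit eigenvalues, so it has covariance (10). The second, jointly with the labels, has a law that does not depend on $\ell_j$.

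A forecaster that sees only the first part can simulate the second part and the labels. Each replacement therefore costs at most $\Delta$. The total distance is at most $n^6\Delta=o(1)$, which proves Theorem 2.4. ∎

## F Forecasting Costs in Each Phase

### F.1 Upper bounds

Use one square pilot with $n=\lfloor\sqrt f\rfloor$.

If $f/n_*^2\to\infty$, then for every fixed $\delta$ we eventually have $D\le\delta n$ or $T\le\delta n\log^2n$. Theorem 2.3(1) gives Theorem 3.1(1).

If $f\log^2F/F\to\infty$, then $F=o(n^2\log^2n)$. Output the minimum of $\widehat{\mathscr P}$ over $DT\le F$, together with a minimizer. By Theorem 2.3(2), the expected error is at most $\varepsilon$ and the expected regret is at most $2\varepsilon$. This proves Theorem 3.2(1).

### F.2 The smallest eigenvalue that a run can learn

For a covariance of type $i\in\{0,1\}$, define

$$
\kappa=\frac nT+i\,\frac{J}{k^2D}.
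$$

**Lemma F.1.** Let $D\le n^3$, $T\ge1$ and $j\in\{1,2\}$. Then

$$
\mathbb E[1-m_{H,e_j}(T)]\le C\lambda_j/\kappa+o(1).
$$

If also $D\ge100J$, then $\mathbb E\,m_{H,e_j}(T)\le C\kappa/\lambda_j+o(1)$.

*Proof.* Let $W_l$ be the rows of $W$, let $\lambda_l$ be the diagonal entries of $\Sigma$, and put $\tau=\operatorname{tr}K$. By Sherman–Morrison,

$$
m_{H,e_j}(T)=\frac1{1+\lambda_jW_j^\top\Omega^{-1}W_j},\qquad
\Omega=\frac\tau TI+\sum_{l\ne j}\lambda_lW_lW_l^\top.
$$

We have $n\le\operatorname{tr}\Sigma\le45n$ and $\operatorname{Var}\tau\le90n$. Thus $n/2\le\tau\le50n$ with probability $1-o(1)$.

In type 1 the flat tail has $M\ge n^4$ coordinates, which is much more than $D$. By (4), its contribution to $\Omega$ lies between two constant multiples of $J(k^2D)^{-1}I$ with probability $1-o(1)$. In both types, with that probability,

$$
c\kappa I+\Xi\preceq\Omega\preceq C\kappa I+\Xi,
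$$

where $\Xi\succeq0$ is independent of $W_j$ and has rank at most $42J$.

Let $\Pi$ be the projection onto $\ker\Xi$. On this event,

$$
1-m_{H,e_j}(T)\le\frac{C\lambda_j\|W_j\|^2}\kappa,\qquad
m_{H,e_j}(T)\le\frac{C\kappa}{\lambda_j\|\Pi W_j\|^2}.
$$

Finally, $\mathbb E\|W_j\|^2=1$, and $\mathbb E\|\Pi W_j\|^{-2}\le3$ when $D\ge100J$. ∎

We also use the following form of Le Cam's two-point argument. Suppose a quantity is at most $u$ on all instances of one type and at least $u+\Delta$ on all instances of the other. By Theorem 2.4, every forecaster with $f\le n^2/1024$ has worst-case expected error at least $(1-o(1))\Delta/2$.

### F.3 Phases I and IIa: proof of Theorem 3.1(2) for $D\le T/B_0$

Let $J=\lfloor D/100\rfloor$. Let $n$ be the largest integer with $n\le J$ and $k^2n\le T/B_0$, where $k=k(n)$. Either $n=J$ or $k^2n\ge T/(2B_0)$. In both cases $n\le J\le k^2n$ and $D\le n^3$, and $n\ge c\,n_*/B_0$.

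Take $\beta=e_1$, $\lambda_2=0$ and

$$
\lambda_1=\frac{\sqrt{B_0}\,n}T\le\frac1{\sqrt{B_0}\,k^2}.
$$

In type 0, $\kappa/\lambda_1=B_0^{-1/2}$. In type 1, $\kappa\ge1/(200k^2)$, so $\lambda_1/\kappa\le200B_0^{-1/2}$. Lemma F.1 and Proposition 2.1 give

$$
\mathscr P(D,T)\le CB_0^{-1/2}+o(1)\quad\text{in type 0},
$$

$$
\mathscr P(D,T)\ge1-CB_0^{-1/4}-o(1)\quad\text{in type 1}.
$$

Fix $B_0$ so large that the gap exceeds $1/2$. The two-point argument completes this case.

### F.4 Phase IIb: proof of Theorem 3.1(2) for $D>T/B_0$

Let $B$ be another large constant. Let $n$ be the largest integer with $k^2n\le T/B$, and put $J=k^2n$. Then $n\ge c\,n_*/B$. Take $\beta=e_1$ and $\lambda_1=\lambda_2=0$. The labels are pure noise, so $\mathcal F\equiv1$. Iterating (1) gives, for every integer $j_0\ge1$,

$$
\sum_{j=0}^{j_0}S(\lfloor T/j_0\rfloor)^j\le P(T)\le\frac1{1-S(T)}. \tag{15}
$$

*Type 0.* Here $\operatorname{rank}H\le42T/B$. Since $h\,q(h)^t\le1/(\gamma t)$, equation (5) gives

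$$
S(t)\ge\frac\gamma2-\frac{21T}{Bt}.
$$

Choose $j_0$ large and then $B$ large. By (15), $\mathscr P(D,T)$ is at least $(1-\gamma/2)^{-1}$ minus an arbitrarily small constant.

*Type 1.* The flat tail carries at least $1/90$ of the trace, and its normalized eigenvalues are below $1/T$. Hence $g_{\Sigma/\operatorname{tr}\Sigma}\ge1/180$ on $[0,T]$. The solution of (3) is at least $1/(1+B_0)$. By Proposition 2.2, $g_H(T)\ge c_1$ with probability $1-o(1)$, where $c_1>0$ does not depend on $B$.

On this event, the eigenvalues $h_j\le2/(c_1T)$ carry trace at least $c_1/2$. Therefore

$$
\sum_jh_jq(h_j)^T\ge c_2:=\tfrac12c_1e^{-4/c_1}.
$$

Also $\|H\|\to0$ in probability, because

$$
\mathbb E\operatorname{tr}K^2=(1+1/D)\operatorname{tr}\Sigma^2+(\operatorname{tr}\Sigma)^2/D=o(n^2).
$$

Equations (5) and (15) now give

$$
\mathscr P(D,T)\le\big(1-\tfrac\gamma2(1-c_2)\big)^{-1}+o(1).
$$

For large fixed $B$, the two types are separated by a positive constant. The two-point argument completes the proof of Theorem 3.1. ∎

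### F.5 The compute-optimal curve: proof of Theorem 3.2(2)

Fix a large integer $B$. Let $n$ be the largest integer with $B^8k^2n^2\le F$. For large $F$ we have $F\le2B^8k^2n^2\le n^3$, and the hypothesis gives $f\le n^2/1024$. Take

$$
J=n,\qquad\lambda_1=B^{-3}k^{-2},\qquad\lambda_2=B^{-7}k^{-2}.
$$

Write $o_B$ for an error that vanishes when first $F\to\infty$ and then $B\to\infty$. Say that $e_j$ is *learned* if $\mathbb E\,m_{H,e_j}(T)=o_B$, and *missed* if $\mathbb E[1-m_{H,e_j}(T)]=o_B$. For $T\ge1$ and $DT\le F$, Lemma F.1 gives:

| Type | Run | Value of $k^2\kappa$ | Outcome |
|---|---|---|---|
| 0 | $D=100n$, $T=\lfloor F/D\rfloor$ | at most $200B^{-8}$ | $e_1$ and $e_2$ learned |
| 0 or 1 | any run with $D>B^2n$ | at least $B^{-6}/2$ | $e_2$ missed |
| 1 | any run with $D\le B^2n$ | at least $B^{-2}$ | $e_1$ and $e_2$ missed |
| 1 | $D=B^4n$, $T=B^4k^2n$ | $2B^{-4}$ | $e_1$ learned |

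Runs with $T=0$ have loss one, so they satisfy all the lower bounds below.

*The optimal loss.* Take $\beta=e_2$. By Proposition 2.1, the first row gives $\mathscr P^\star(F)=o_B$ in type 0. The second and third rows give $\mathscr P^\star(F)\ge1-o_B$ in type 1. The two-point argument yields $\liminf\mathcal E^\star\ge1/2$, and the constant answer gives the matching upper bound.

*The optimal size.* Take $\beta=\sqrt{1-p}\,e_1+\sqrt p\,e_2$, with $p=1/(4C_1)$. Both $m_{H,\beta}(T)$ and $\|\beta\|^2-m_{H,\beta}(T)$ are positive semidefinite quadratic forms in $\beta$. Thus $\beta$ is learned if both coordinates are learned, and missed if both are missed. In addition,

$$
m_{H,\beta}(T)\le2m_{H,e_1}(T)+2p.
$$

Proposition 2.1 and the table now give the following bounds.

- In type 0, $\mathscr P^\star(F)=o_B$, while every run with $D>B^2n$ has loss at least $p-o_B$.
- In type 1, $\mathscr P^\star(F)\le1/2+o_B$, while every run with $D\le B^2n$ has loss at least $1-o_B$.

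By Theorem 2.4, the probability of choosing $\widehat D>B^2n$ is the same under $\Sigma_0$ and $\Sigma_1$, up to $o(1)$. The two expected regrets therefore sum to at least $p-o_B$. Hence $\liminf\mathcal R(f;F)\ge p/2$. ∎
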